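# Exact and Uniformly Most Powerful Localized Conformal $p$-values via Total Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

A localized conformal $p$-value is a local average of the indicators that calibration scores exceed the test score. Kernel averages are not valid in finite samples. The standard repair draws the kernel centre at random, which adds noise and leaves an effective sample size of $nh^d$. We remove both defects by replacing the kernel average with total variation denoising. The resulting $p$-value is exactly uniform, needs no random centre, and obeys the same error bound under every covariate shift. Among all tests with this guarantee under exchangeability, it is uniformly most powerful against monotone likelihood ratio alternatives, at every level and sample size. In dimension $d\ge2$, its bandwidth can shrink to the spacing of the data, up to logarithms, without reducing its effective sample size. We also classify the exact monotone $p$-values based on score comparisons: they are the increments of submodular functions. As applications we obtain deterministic procedures for label screening and outlier detection, with finite-sample error bounds in subgroups and under unknown covariate shift.

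## 1 Introduction

Conformal inference turns any score into a finite-sample test (Vovk et al., 2005; Bates et al., 2023). Let $Z_i=(X_i,Y_i)$, $i\le n$, be calibration data drawn independently from $P$, with $X_i\in\mathbb R^d$. Let $Z_N$, $N=n+1$, be an independent test point. A score function trained on separate data gives $V_i=V(Z_i)$, and large scores count against the null. If $Z_N\sim P$, the rank of $V_N$ yields a $p$-value with $\Pr(p\le\alpha)\le\alpha$.

A conditional null specifies only the law of $Y$ given $X$. The test point may then have any law $g(x)\,dP(x,y)$, and we write $\Pr_g$ for the resulting probability. For continuous covariates, no useful test is valid for all $g$ and $P$ (Vovk, 2012). One therefore asks for
$$
\Pr{}_g(p\le\alpha)\le\alpha+\Delta(g)\qquad\text{for every }g,\tag{1}
$$
where $\Delta(g)$ measures the variation of $g$ over distances of order $h$.

Building on Hore and Barber (2025), Wu et al. (2024) obtained (1) with the localized conformal $p$-value (LCP) and applied it to several conditional testing problems. They left two questions open.

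- **Randomization.** The LCP compares calibration covariates with a randomly perturbed copy of the test covariate. Can a localized $p$-value be valid without this step?
- **Effective sample size.** The LCP uses about $nh^d$ observations, so tightening (1) makes it noisier. Can this loss be avoided?

We answer both questions positively by finding the most powerful test with the guarantee (1). It has a short description. Mark each calibration point by whether its score exceeds the test score, denoise the marks with a total variation penalty, and read off the fitted value at the test point.

### 1.1 Our contributions

- For every weighted graph on the covariates, the fitted value is an exactly uniform $p$-value and satisfies a two-sided form of (1) (Theorem 1). Its only external randomness is the usual tie-breaker. Setting the tie-breaker to one gives a valid deterministic $p$-value.
- It is uniformly most powerful (UMP) among tests with the same guarantee, a class that contains the LCP (Theorem 2).
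- Its bandwidth and effective sample size can be chosen separately (Theorem 3). For $d\ge2$, the error under Lipschitz shifts can be $n^{-1/d}$ up to logarithms. If the score is independent of the covariates, the $p$-value still equals the unlocalized one with high probability.
- We classify the exact monotone comparison rules (Theorem 4). Kernel averages are valid only for partitions. Among homogeneous convex penalties, only total variations always admit a UMP test.
- We derive deterministic procedures that control the family-wise error rate (FWER) in label screening and the false discovery rate (FDR) in outlier detection (Theorems 5 and 6).

### 1.2 Related works

- **Localized conformal inference.** Guan (2023) restores the marginal validity of kernel weights by recalibrating the level. We know of no distribution-free bound like (1) for that method. Hore and Barber (2025) obtain such bounds with a random centre, and averaging over centres costs a factor of two in their guarantee. Min et al. (2026) and Conrad et al. (2026) give finite-sample accuracy bounds, which contain the term $(nh^d)^{-1/2}$. Wu et al. (2026) study data-enhanced localization, with finite-sample validity when there is no shift.
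- **Regression-based calibration.** The closest work is Gibbs et al. (2025), who obtain guarantees over classes of shifts from the dual variables of penalized quantile regression. At a fixed level, our rejection probabilities solve their dual problem for a total variation penalty. The fixed-level validity mechanism is therefore theirs. Their solutions generally depend on the numerical scores and need not be nested in the level. The single $p$-value for all levels, its denoising formula, its optimality and the converse results are, to our knowledge, new. Isotonic regression of threshold indicators is used by Henzi et al. (2021) and conformalized by Allen et al. (2025).
- **Optimal tests.** Tibshirani et al. (2026) treat conformal optimality through classical testing theory. Theorems 2 and 4 are analogous to the Neyman–Pearson lemma for capacities of Huber and Strassen (1973).
- **Submodularity and total variation.** The denoiser is due to Rudin et al. (1992). We use its relation to minimum cuts (Chambolle, 2005; Bach, 2013), the monotonicity argument of Topkis (1978), and the greedy theory of submodular functions (Edmonds, 1970; Shapley, 1971; Lovász, 1983). Hütter and Rigollet (2016) and Madrid Padilla et al. (2020) prove mean-square rates for this denoiser. Our pointwise analysis borrows dyadic transport from Ajtai et al. (1984) and region growing from Leighton and Rao (1999).

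### 1.3 Organization and notations

Section 2 develops the $p$-value, Section 3 gives applications, and Section 4 discusses limitations. Proofs are in the Appendix.

**Notations.** For $S\subseteq[N]=\{1,\dots,N\}$, its indicator vector is $\mathbf 1_S$, and $u(S)=\sum_{i\in S}u_i$. A set function $F$ is submodular if $F(S\cap S')+F(S\cup S')\le F(S)+F(S')$. Equivalently, $F(S\cup\{i\})-F(S)$ is nonincreasing in $S\not\ni i$. An upper level set of a vector $\theta$ is a set $\{i:\theta_i>t\}$. Unless stated otherwise, $\mathbb E$ refers to $Z_1,\dots,Z_N$ drawn independently from $P$.

## 2 Total variation conformal $p$-values

### 2.1 Recap: kernel localization

For $i\in[N]$ and $\xi\in[0,1]$, define $u^i(\xi)\in[0,1]^N$ by
$$
u^i_j(\xi)=\mathbb I\{V_j>V_i\}+\xi\,\mathbb I\{V_j=V_i\}.
$$
With an independent tie-breaker $\xi\sim\mathrm U[0,1]$, the ordinary conformal $p$-value $p_{\rm CP}$ is the average of the coordinates of $u^N(\xi)$.

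Let $H(x,x')=h^{-d}K((x-x')/h)$ for a symmetric density $K$. The LCP draws $\tilde X\sim H(X_N,\cdot)$ and returns
$$
p_{\rm L}=\frac{\sum_{i\le n}H(X_i,\tilde X)\mathbb I\{V_i\ge V_N\}+\xi H(X_N,\tilde X)}{\sum_{i\le N}H(X_i,\tilde X)}.
$$
The proof of Theorem 2 in Wu et al. (2024) gives
$$
\Pr{}_g(p_{\rm L}\le\alpha)\le\alpha+\tfrac12\mathbb E|g(X)-g(X')|.\tag{2}
$$
Here $X\sim P_X$, $\tilde X\sim H(X,\cdot)$, and $X'$ is a conditionally independent copy of $X$ given $\tilde X$.

Write $\tau(x,v)=P(V>v\mid X=x)$, so that $\tau(X_N,V_N)$ is the oracle conditional $p$-value. When $\tau$ is $\beta$-Hölder in $x$, their Theorem 3 bounds its distance from $p_{\rm L}$ by $O_p(h^\beta+(nh^d)^{-1/2})$.

### 2.2 From kernel averages to total variation

Let $W_{ij}=W_{ji}\ge0$ be finite weights computed from $X_1,\dots,X_N$. We require only that permuting the points permutes the weights. Define
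$$
J(\theta)=\sum_{i<j}W_{ij}|\theta_i-\theta_j|,\qquad
T(u)=\arg\min_{\theta\in\mathbb R^N}\Big\{\tfrac12\|u-\theta\|_2^2+J(\theta)\Big\},\tag{3}
$$
and put $\mathrm{cut}(S)=J(\mathbf 1_S)$. The **total variation conformal $p$-value** and its deterministic version are
$$
p_{\rm TV}=T_N\big(u^N(\xi)\big),\qquad \bar p_{\rm TV}=T_N\big(u^N(1)\big).
$$
They depend on the scores only through comparisons with $V_N$. One minimum cut decides whether $p_{\rm TV}\le\alpha$ (Lemma A.3). The error functional in (1) will be
$$
\Delta(g)=\frac1N\,\mathbb E\sum_{i<j}W_{ij}|g(X_i)-g(X_j)|.
$$

The simplest weights are $W_{ij}=\lambda H(X_i,X_j)/n$ for a constant $\lambda>0$. For comparison with the LCP we also use
$$
W^{\rm L}_{ij}=\int\frac{H(X_i,z)H(X_j,z)}{\sum_{k\le N}H(X_k,z)}\,dz,\qquad 0/0=0.
$$

### 2.3 Validity and optimality

**Theorem 1 (Exact validity).** *For any weights, $0\le p_{\rm TV}\le\bar p_{\rm TV}\le1$, and the following hold.*

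*(a) If $Z_1,\dots,Z_N$ are exchangeable, then $p_{\rm TV}\sim\mathrm U[0,1]$, also conditionally on the unordered data.*

*(b) For every $P$, every covariate density ratio $g$ and every $\alpha\in[0,1]$,*
$$
|\Pr{}_g(p_{\rm TV}\le\alpha)-\alpha|\le\Delta(g).
$$

*(c) If $W=W^{\rm L}$, then $\Delta(g)\le\frac12\mathbb E|g(X)-g(X')|$. Thus both $p_{\rm TV}$ and $\bar p_{\rm TV}$ satisfy (2).*

For example, take two points joined by an edge of weight $1/4$. The higher-scored point has $p$-value $\max\{\xi/2,\xi-1/4\}$, and the other has $\min\{(1+\xi)/2,\xi+1/4\}$. On the intervals $[0,\frac14]$, $[\frac14,\frac34]$ and $[\frac34,1]$, their densities are $(2,1,0)$ and $(0,1,2)$. The average is uniform.

We next describe the competing tests. Given a data set and any possibly randomized test, let $\psi_i$ be its rejection probability when point $i$ is the test point and the others are presented in random order. Call the test **locally valid** at level $\alpha$ if, for every data set,
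$$
\psi(S)\le\alpha|S|+\mathrm{cut}(S)\qquad\text{for all }S\subseteq[N].\tag{4}
$$
This is (1) under exchangeability. Precisely, for distinct covariates, (4) is equivalent to
$$
\mathbb E\{g(X_N)(\psi_N-\alpha)\}\le N^{-1}\mathbb E\,J(g(X_1),\dots,g(X_N))
$$
for all bounded $g\ge0$ and all exchangeable laws. For necessity, permute a fixed data set uniformly and let $g$ be an indicator. For sufficiency, integrate (4) over the upper level sets of $g$.

Consider alternatives $\Pr_\ell$ under which the test point has law $\ell(x,V(x,y))\,dP(x,y)$, where $\ell(x,v)\ge0$ is nondecreasing in $v$. Put
$$
\Delta(\ell)=\frac1N\,\mathbb E\sum_{i<j}W_{ij}\sup_v|\ell(X_i,v)-\ell(X_j,v)|.
$$

**Theorem 2 (Uniformly most powerful test).** *The test $\mathbb I\{p_{\rm TV}\le\alpha\}$ is locally valid. For all $n,\alpha,P$ and $\ell$ as above, every locally valid test satisfies*
$$
\Pr{}_\ell(\text{reject})\le\Pr{}_\ell(p_{\rm TV}\le\alpha)+2\Delta(\ell).
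$$
*In particular, $p_{\rm TV}$ is UMP against all alternatives in which $\ell$ depends only on $v$.*

*The LCP is locally valid for $W=W^{\rm L}$. With these weights, $p_{\rm TV}$ is therefore stochastically no larger than $p_{\rm L}$ under each such alternative.*

Suppose an outlier keeps the covariate law and changes the conditional density from $f_1$ to $f_2$. If the score is a strictly increasing function of $f_2(y\mid x)/f_1(y\mid x)$, the optimality is exact. If the score orders responses correctly only within each $x$, the loss is at most $2\Delta(\ell)$.

### 2.4 Effective sample size

**Assumption 1.** The covariates lie in $[0,1]^d$ and have a density between $1/\kappa$ and $\kappa$. The conditional law of $V$ given $X$ has no atoms.

Divide $[0,1]^d$ into cubes of side $\rho$, where $1/\rho$ is an integer. Fix $\lambda\ge4^{d+1}\kappa$ and set
$$
W_{ij}=\frac{\lambda}{nh^d}\,\mathbb I\{\|X_i-X_j\|_\infty\le h,\ X_i\text{ and }X_j\text{ lie in the same cube}\}.\tag{5}
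$$
For $\rho=1$ this is a plain box kernel. For every $\rho$, a function $g$ that is $L$-Lipschitz in $\|\cdot\|_\infty$ has $\Delta(g)\le2^{d-1}\lambda\kappa Lh$. Define
$$
h_n=\begin{cases}(\rho\log n/n)^{1/2},&d=1,\\ (\log^3n/n)^{1/2},&d=2,\\ (\log n/n)^{1/d},&d\ge3.\end{cases}
$$

**Theorem 3 (Accuracy at small bandwidths).** *Under Assumption 1 there are constants $C_1,C$, depending only on $d,\kappa,\lambda$, such that the following hold for $n\ge2$ and $C_1h_n\le h\le\rho$. In (a) and (b) the test point is fixed, with covariate $x$ and score $v$, and the conclusion holds for all $\xi\in[0,1]$ at once.*

*(a) If $\rho=1$ and $V$ is independent of $X$ under $P$, then $p_{\rm TV}=p_{\rm CP}$ with probability at least $1-1/n$.*

*(b) Let $\omega(r)=\sup_{\|x'-x\|_\infty\le r}|\tau(x',v)-\tau(x,v)|$. With probability at least $1-1/n$,*
$$
|p_{\rm TV}-\tau(x,v)|\le C\sqrt{\frac{\log n}{n\rho^d}}+\min\Big[\omega(\rho),\ \inf_{r>0}\Big\{\omega(r)+\frac{Ch\log n}{r}\Big\}\Big].
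$$

*(c) If $\rho=1$ and $\ell$ is bounded, then*
$$
\Pr{}_\ell(p_{\rm TV}\le\alpha)\ge\Pr{}_\ell\{\tau(X_N,V_N)\le\alpha\}-2\Delta(\ell)-2\|\ell\|_\infty n^{-1/2}.
$$

The effective sample size is thus $n\rho^d$, while robustness is governed by $h$. The following comparisons omit logarithms.

For $\beta$-Hölder $\tau$, the accuracy bound for the LCP is smallest at $h=n^{-1/(2\beta+d)}$, and its shift bound is then of order $h$. Taking $\rho$ of this order gives $p_{\rm TV}$ the same accuracy $n^{-\beta/(2\beta+d)}$, with shift bound $n^{-1/d}$ for $d\ge2$. For $d=2$, the single choice $\rho=1$, $h\asymp h_n$ gives this accuracy for every $\beta\in(0,1]$, with shift bound $n^{-1/2}$. Part (c) compares power with the oracle without assuming any smoothness of $\tau$.

**Remark 1.** For $d\ge2$, the bandwidth cannot be improved beyond logarithms. If $nh^d\to0$, the test point is isolated with probability tending to one. Then (4) with $S=\{N\}$ limits the rejection probability of every locally valid test to $\alpha$.

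### 2.5 A classification of exact $p$-values

Fix the covariates. A *comparison rule* for distinct scores specifies the distribution function $\alpha\mapsto\phi_\alpha(i,A)$ of the $p$-value of point $i$, where $A$ is the set of points with higher scores. Any method for regressing the marks on the covariates gives such a rule, and so does the LCP. The rule is *monotone* if $\phi_\alpha(i,A)$ is nonincreasing in $A$. It is *exact* if the $N$ rejection probabilities sum to $\alpha N$ for every level and every ordering of the scores.

**Theorem 4 (Classification).**

*(a) A comparison rule is exact and monotone if and only if*
$$
\phi_\alpha(i,A)=G_\alpha(A\cup\{i\})-G_\alpha(A)
$$
*for submodular functions with $G_\alpha(\emptyset)=0$ and $G_\alpha([N])=\alpha N$. In that case $G_\alpha(S)$ is the largest expected number of rejections in $S$ over all orderings.*

*(b) Let $M$ be a stochastic matrix with $M_{ii}\ge M_{ij}$ for all $i,j$, and let $p_i=(Mu^i(\xi))_i$. If $\sum_i\Pr(p_i\le\alpha)\le\alpha N$ for all levels and orderings, then $M$ averages uniformly within the blocks of a partition.*

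*(c) Let $J:\mathbb R^N\to[0,\infty)$ be convex and positively homogeneous, with $J(\pm\mathbf 1)=0$. Call $\psi\in[0,1]^N$ $\lambda J$-valid if $\langle g,\psi-\alpha\mathbf 1\rangle\le\lambda J(g)$ for all $g\ge0$. The following are equivalent.*

1. *$J$ is a generalized total variation, meaning that*
$$
J(\theta)=\int_{\mathbb R}J(\mathbf 1_{\{\theta>t\}})\,dt.\tag{6}
$$
2. *For all $\lambda>0$, levels and scores, the $p$-values obtained with penalty $\lambda J$ in (3) have $\lambda J$-valid rejection probabilities.*
3. *For all $\lambda>0$, levels and scores, a single vector maximizes $\sum_i\ell(V_i)\psi_i$ over the $\lambda J$-valid vectors, for every nondecreasing $\ell\ge0$.*

Part (b) explains why kernel averages needed a repair. Part (c) shows that Theorem 2 does not extend to Lipschitz, Sobolev or kernel seminorms, except where they happen to satisfy (6).

**Remark 2.** Theorem 2 compares methods at an equal guarantee. The worst-case profile $G_\alpha$ of the LCP can lie well below (4), especially at small levels. Section 3.2 treats a guarantee proportional to $\alpha$.

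## 3 Applications on conditional testing

### 3.1 Conditional label screening

In the screening problem of Wu et al. (2024), unit $i$ has labels $Y_{i,s}$ and scores $V_{i,s}$ computed from $X_i$. A label is null if $Y_{i,s}\notin\mathcal A_s$. The test labels are hidden, and an error occurs if any null label is retained.

Following that paper, let $\bar V_i$ be the largest score of a null label of unit $i$, with $\max\emptyset=-\infty$. Let $\bar p(v)$ be $\bar p_{\rm TV}$ computed with calibration scores $\bar V_i$ and test score $v$. Retain label $s$ if $\bar p(V_{N,s})\le\alpha$.

**Theorem 5 (FWER control).** *For i.i.d. units, this deterministic procedure has FWER at most $\alpha$. Conditionally on $X_N\in\mathcal B$, where $P_X(\mathcal B)>0$, its FWER is at most $\alpha+\Delta(\mathbb I_{\mathcal B})/P_X(\mathcal B)$.*

For the weights (5) and a bounded density, $\Delta(\mathbb I_{\mathcal B})$ is at most a constant times the probability of lying within distance $h$ of the boundary of $\mathcal B$.

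### 3.2 Conditional outlier detection

Multiple testing uses very small levels, where a relative error bound is more useful than (1). Let $S^h$ be the set of indices whose covariates lie within distance $h$ of some $X_i$, $i\in S$. We replace (4) by
$$
\psi(S)\le\alpha|S^h|\qquad\text{for all }S\subseteq[N].\tag{7}
$$
Define $p_{\rm rel}$ as the least $\alpha\ge0$ for which the smallest minimizer of
$$
S\longmapsto\sum_{j\notin S}u^N_j(\xi)+\alpha|S^h|
$$
does not contain $N$. This is again a minimum cut problem. Let $\bar p_{\rm rel}$ be the value at $\xi=1$, and put
$$
\gamma(g)=\mathbb E\sup_{\|x-X\|\le h}g(x).
$$
Then $\gamma(1)=1$, and $\gamma(g)\le e^{Lh}$ if $\log g$ is $L$-Lipschitz.

Now suppose there are $m$ test points, independent of each other and of the calibration data. Inliers have law $g\,dP$ with $g$ unknown, and outliers have arbitrary laws. We use conditional calibration (Fithian and Lei, 2022) with the deterministic pruning of Jin and Candès (2023).

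**Algorithm 1.**

1. For each $j\le m$, compute $\bar p_j=\bar p_{\rm rel}$ from the calibration data and test point $j$.
2. Add point $j$ to the calibration data and recompute the other $m-1$ $p$-values. Let $R_j$ be the number of Benjamini–Hochberg rejections at level $\alpha$ among these values and one zero.
3. Put $\mathcal R_r=\{j:\bar p_j\le\alpha R_j/m,\ R_j\le r\}$. Return $\mathcal R_r$ for the largest integer $r\ge0$ with $|\mathcal R_r|\ge r$.

**Theorem 6 (Relative error and FDR control).**

*(a) Under exchangeability, $p_{\rm rel}\sim\mathrm U[0,1]$. Under any shift, $\Pr_g(p_{\rm rel}\le\alpha)\le\alpha\gamma(g)$ for all $\alpha$.*

*(b) Among tests satisfying (7), $p_{\rm rel}$ is UMP against all alternatives with nondecreasing likelihood ratio $\ell(v)$. This class contains the LCP for every kernel supported within distance $h/2$.*

*(c) Algorithm 1 satisfies $\mathrm{FDR}\le\alpha\gamma(g)$. In particular, it controls the FDR at level $\alpha$ when there is no shift.*

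## 4 Concluding remarks

The optimality results have a specific scope. They concern tests whose guarantee holds under exchangeability, and a guarantee required only for i.i.d. data may allow more tests. Exact uniformity and exact optimality use the tie-breaker $\xi$, as they do without localization. The deterministic versions keep the upper error bounds and Theorem 3(a) and (b).

Two questions remain. For $d\ge3$, our proof of the rate $n^{-\beta/(2\beta+d)}$ uses cubes whose size depends on $\beta$, and an adaptive choice of weights would be useful. We also make no power claim for the pruning step in Algorithm 1. Theorem 4(a) suggests asking which families $G_\alpha$ allow the Benjamini–Hochberg procedure to be applied directly.

## References

Ajtai, M., Komlós, J. and Tusnády, G. (1984). On optimal matchings. *Combinatorica* 4.

Allen, S., Gavrilopoulos, G., Henzi, A., Kleger, G.-R. and Ziegel, J. (2025). In-sample calibration yields conformal calibration guarantees. Preprint.

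Bach, F. (2013). Learning with submodular functions: a convex optimization perspective. *Found. Trends Mach. Learn.* 6.

Bates, S., Candès, E., Lei, L., Romano, Y. and Sesia, M. (2023). Testing for outliers with conformal p-values. *Ann. Statist.* 51.

Chambolle, A. (2005). Total variation minimization and a class of binary MRF models. *EMMCVPR*.

Conrad, A., Isaev, R., Belomestny, D., Moulines, E. and Samsonov, S. (2026). Beyond marginal validity: finite-sample guarantees for localized conformal prediction. arXiv:2608.06206.

Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*.

Fithian, W. and Lei, L. (2022). Conditional calibration for false discovery rate control under dependence. *Ann. Statist.* 50.

Gibbs, I., Cherian, J. and Candès, E. (2025). Conformal prediction with conditional guarantees. *J. R. Stat. Soc. B* 87.

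Guan, L. (2023). Localized conformal prediction: a generalized inference framework for conformal prediction. *Biometrika* 110.

Henzi, A., Ziegel, J. and Gneiting, T. (2021). Isotonic distributional regression. *J. R. Stat. Soc. B* 83.

Hore, R. and Barber, R. F. (2025). Conformal prediction with local weights: randomization enables robust guarantees. *J. R. Stat. Soc. B* 87.

Huber, P. and Strassen, V. (1973). Minimax tests and the Neyman–Pearson lemma for capacities. *Ann. Statist.* 1.

Hütter, J.-C. and Rigollet, P. (2016). Optimal rates for total variation denoising. *COLT*.

Jin, Y. and Candès, E. (2023). Model-free selective inference under covariate shift via weighted conformal p-values. arXiv:2307.09291.

Leighton, T. and Rao, S. (1999). Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *J. ACM* 46.

Lovász, L. (1983). Submodular functions and convexity. In *Mathematical Programming: The State of the Art*.

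Madrid Padilla, O. H., Sharpnack, J., Chen, Y. and Witten, D. (2020). Adaptive nonparametric regression with the K-nearest neighbour fused lasso. *Biometrika* 107.

Min, Y., Peng, L. and Zou, C. (2026). A unified theory of conditional coverage in conformal prediction with applications. arXiv:2605.11602.

Rudin, L., Osher, S. and Fatemi, E. (1992). Nonlinear total variation based noise removal algorithms. *Physica D* 60.

Shapley, L. (1971). Cores of convex games. *Int. J. Game Theory* 1.

Tibshirani, R. J., Barber, R. F. and Ramdas, A. (2026). Conformal prediction through the lens of hypothesis testing: universality, impossibility, and optimality. arXiv:2608.27310.

Topkis, D. (1978). Minimizing a submodular function on a lattice. *Oper. Res.* 26.

Vovk, V. (2012). Conditional validity of inductive conformal predictors. *ACML*.

Vovk, V., Gammerman, A. and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.

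Wu, X., Liu, J., Ren, H. and Zou, C. (2026). Conformal novelty detection via data-enhanced localization. arXiv:2610.34999.

Wu, X., Lu, L., Wang, Z. and Zou, C. (2024). Conditional testing based on localized conformal p-values. arXiv:2409.16829.

# Appendix

## A Technical details

### A.1 Three lemmas

We treat (4) and (7) together. Let $G_\alpha=\alpha G+F$, where $G$ and $F$ are submodular and

- $G$ is nondecreasing, with $G(\emptyset)=0$, $G(S)\ge|S|$ and $G([N])=N$;
- $F\ge0$, with $F(\emptyset)=F([N])=0$.

For $u\in[0,1]^N$ and $\alpha\in[0,1]$, define
$$
\Phi_\alpha(u)=\min_{S\subseteq[N]}\{u(S^c)+G_\alpha(S)\}.\tag{8}
$$

**Lemma A.1.** *Problem (8) has a smallest minimizer $S_\alpha(u)$. There is an order-preserving map $T:[0,1]^N\to[0,1]^N$ with $S_\alpha(u)=\{i:T_i(u)>\alpha\}$ for all $\alpha\in[0,1]$.*

*Proof.* Let $u\le u'$ and $\alpha\ge\alpha'$, and let $f,f'$ be the corresponding objectives. The function $f'$ is submodular, and $f-f'$ is nondecreasing in $S$. Hence
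$$
f'(S\cup S')-f'(S')\le f'(S)-f'(S\cap S')\le f(S)-f(S\cap S').
$$
If $S$ minimizes $f$ and $S'$ minimizes $f'$, the left side is nonnegative, so $S\cap S'$ minimizes $f$. Taking $f=f'$ shows that a smallest minimizer exists. In general we get $S_\alpha(u)\subseteq S_{\alpha'}(u')$.

At levels slightly above $\alpha$, the minimizers are those minimizers at $\alpha$ with the least value of $G$. The set $S_\alpha(u)$ is among them, so it is right-continuous in $\alpha$. Also $S_1(u)=\emptyset$, because $G_1(S)\ge|S|\ge u(S)$. Set $T_i(u)=\min\{\alpha:i\notin S_\alpha(u)\}$. ∎

The next lemma is the central step.

**Lemma A.2.** *Fix the scores and $\alpha$, and put $\phi_i=\int_0^1\mathbb I\{T_i(u^i(\xi))\le\alpha\}\,d\xi$.*

*(i) $\phi(S)\le G_\alpha(S)$ for every $S$, and $\phi([N])=\alpha N$.*

*(ii) $\phi(A)=\Phi_\alpha(\mathbf 1_A)$ for every upper level set $A$ of the scores.*

*(iii) If $\psi\in[0,1]^N$ satisfies $\psi(S)\le G_\alpha(S)$ for all $S$, then $\sum_i\ell(V_i)\psi_i\le\sum_i\ell(V_i)\phi_i$ for every nondecreasing $\ell\ge0$.*

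*Proof.* Let $v_1>\dots>v_{k_*}$ be the distinct scores. Put $A_k=\{i:V_i\ge v_k\}$ and $A_0=\emptyset$. Let $u(t)$ be the polygonal path through $\mathbf 1_{A_0},\dots,\mathbf 1_{A_{k_*}}$. While coordinate $i$ moves, the path runs through $u^i(\xi)$, $0\le\xi\le1$. Therefore
$$
\phi_i=\int\mathbb I\{T_i(u(t))\le\alpha\}\,\dot u_i(t)\,dt.
$$

Fix $S$, and let $u^S(t)$ be $u(t)$ with its coordinates outside $S$ set to zero. The function $\Phi_\alpha$ is a minimum of finitely many affine functions. For almost every $t$, its derivative along $u^S$ therefore equals that of any affine function attaining the minimum. By Lemma A.1 and $u^S\le u$,
$$
\frac{d}{dt}\Phi_\alpha(u^S(t))
=\sum_{i\in S}\mathbb I\{T_i(u^S(t))\le\alpha\}\,\dot u_i(t)
\ge\sum_{i\in S}\mathbb I\{T_i(u(t))\le\alpha\}\,\dot u_i(t).
$$
Since $\Phi_\alpha(0)=0$, integration gives
$$
\phi(S)\le\Phi_\alpha(\mathbf 1_S)\le G_\alpha(S).
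$$
If $S=A_k$, then $u^S=u$ whenever a coordinate in $S$ is moving. The first inequality is then an equality, which proves (ii). Moreover, $|S^c|+G_\alpha(S)\ge\alpha N$, with equality at $S=[N]$. Thus $\Phi_\alpha(\mathbf 1)=\alpha N$, which completes (i).

For (iii), every $S$ gives $\psi(A_k)\le|A_k\setminus S|+G_\alpha(S)$. Hence $\psi(A_k)\le\Phi_\alpha(\mathbf 1_{A_k})=\phi(A_k)$. The vector $(\ell(V_i))_i$ is a nonnegative combination of the $\mathbf 1_{A_k}$, and (iii) follows. ∎

For $J$ as in Theorem 4(c), let
$$
\mathcal P=\{s:\langle s,\theta\rangle\le J(\theta)\text{ for all }\theta\}.
$$
This set is compact, and $J$ is its support function. The graph penalty in (3) satisfies (6) edge by edge.

**Lemma A.3.** *Suppose $J$ satisfies (6), and let $F(S)=J(\mathbf 1_S)$. Then $F$ is submodular, and*
$$
\mathcal P=\{s:s([N])=0,\ s(S)\le F(S)\text{ for all }S\}.
$$
*A vector $\theta$ solves (3) if and only if $s=u-\theta$ lies in $\mathcal P$ and $s(S)=F(S)$ for every upper level set $S$ of $\theta$. On $[0,1]^N$, the denoiser (3) is the map $T$ of Lemma A.1 with $G(S)=|S|$.*

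*Proof.* By (6) and subadditivity,
$$
F(S\cap S')+F(S\cup S')=J(\mathbf 1_S+\mathbf 1_{S'})\le F(S)+F(S').
$$
If $s([N])=0$, then $\langle s,\theta\rangle=\int s(\{\theta>t\})\,dt$. Together with (6), this gives the description of $\mathcal P$. It also gives the stated form of the subgradient condition, which is $s\in\mathcal P$ and $\langle s,\theta\rangle=J(\theta)$.

For the solution $\theta$ and any $S$,
$$
u(S^c)+\alpha|S|+F(S)\ge u([N])+\sum_{i\in S}(\alpha-\theta_i),
$$
with equality at $S=\{\theta>\alpha\}$. This set is the smallest minimizer of the right side, and hence of the left. Finally, $\theta\in[0,1]^N$, because truncation to $[0,1]$ increases neither term of (3). ∎

### A.2 Proof of Theorem 1

Lemmas A.1 and A.3 give the range of the $p$-values and the inequality $p_{\rm TV}\le\bar p_{\rm TV}$.

Given the data, $\phi_i$ is the rejection probability when point $i$ is the test point. Given the unordered data, the test point is uniform among the $N$ points. The conditional rejection probability is therefore $\phi([N])/N=\alpha$, which proves (a).

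By a change of measure and symmetry,
$$
\Pr{}_g(p_{\rm TV}\le\alpha)-\alpha=\mathbb E\{g(X_N)(\phi_N-\alpha)\}=\frac1N\mathbb E\sum_i g(X_i)(\phi_i-\alpha).
$$
Lemmas A.2 and A.3 give $\phi-\alpha\mathbf 1\in\mathcal P$. Since $J$ is even, (b) follows.

For (c), draw $I$ uniformly from $[N]$ and $\tilde X\sim H(X_I,\cdot)$. Let $I'$ be a conditionally independent copy of $I$ given $(X_1,\dots,X_N,\tilde X)$. Given the covariates, $(I,I')=(i,j)$ has probability $W^{\rm L}_{ij}/N$. Thus $\Delta(g)=\frac12\mathbb E|g(X_I)-g(X_{I'})|$. If $g$ is an indicator, then
$$
\Delta(g)=\mathbb E\,\mathrm{Var}\{g(X_I)\mid X_1,\dots,X_N,\tilde X\}
\le\mathbb E\,\mathrm{Var}\{g(X_I)\mid\tilde X\}=\tfrac12\mathbb E|g(X)-g(X')|.
$$
For general $g$, integrate this inequality over its upper level sets. ∎

### A.3 Proof of Theorem 2

Local validity is Lemma A.2(i). We show that every $\psi\in[0,1]^N$ satisfying (4) obeys
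$$
\sum_i\ell(X_i,V_i)(\psi_i-\phi_i)\le2\sum_{i<j}W_{ij}\sup_v|\ell(X_i,v)-\ell(X_j,v)|.\tag{9}
$$
The power of a test is $N^{-1}\mathbb E\sum_i\ell(X_i,V_i)\psi_i$, so (9) implies the power bound. The case $\alpha=1$ is trivial, and we assume $\alpha<1$.

Let $S_k=S_\alpha(\mathbf 1_{A_k})$. These sets increase from $\emptyset$ to $[N]$. We have
$$
\phi(A_k)=\phi(A_k\setminus S_k)+\phi(S_k)-\phi(S_k\setminus A_k)\le|A_k\setminus S_k|+\alpha|S_k|+\mathrm{cut}(S_k),
$$
and Lemma A.2(ii) says that equality holds. Consequently $\phi=1$ on $A_k\setminus S_k$ and $\phi=0$ on $S_k\setminus A_k$. Also, $s=\phi-\alpha\mathbf 1$ satisfies $s(S_k)=\mathrm{cut}(S_k)$.

Set $q_i=v_k$ for $i\in S_k\setminus S_{k-1}$. Then $\phi_i=1$ if $V_i>q_i$, and $\phi_i=0$ if $V_i<q_i$. With $b_i=\ell(X_i,q_i)\ge0$, the monotonicity of $\ell$ and (4) give
$$
\sum_i\ell(X_i,V_i)(\psi_i-\phi_i)\le\langle b,\psi-\phi\rangle\le J(b)-\langle b,s\rangle.
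$$

The upper level sets of $q$ are the $S_k$, so $s$ is a subgradient of $J$ at $q$. Hence $s_i=\sum_jW_{ij}\sigma_{ij}$ for antisymmetric $\sigma_{ij}\in[-1,1]$, with $\sigma_{ij}=1$ when $q_i>q_j$. It follows that
$$
J(b)-\langle b,s\rangle=\sum_{i<j}W_{ij}\{|b_i-b_j|-\sigma_{ij}(b_i-b_j)\}.
$$
The expression in braces is symmetric in $i$ and $j$. If $q_i=q_j$, it is at most $2|\ell(X_i,q_i)-\ell(X_j,q_i)|$. If $q_i>q_j$, it equals $2(b_j-b_i)_+$, which is at most $2|\ell(X_j,q_j)-\ell(X_i,q_j)|$. This proves (9).

It remains to check the LCP. Fix the centre $z$ and write $H_i=H(X_i,z)$. Let $\psi_i(z)$ be the probability of rejecting point $i$ with this centre. With distinct scores, the numerators of the $N$ $p$-values are uniform on intervals of lengths $H_i$ that tile $[0,\sum_iH_i]$. Ties only move these intervals to the right. Hence $\sum_iH_i\psi_i(z)\le\alpha\sum_iH_i$.

With $a=\sum_{i\in S}H_i$ and $a'=\sum_{i\notin S}H_i$, we obtain
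$$
\sum_{i\in S}H_i\psi_i(z)\le\min\{a,\alpha(a+a')\}\le\alpha a+\frac{aa'}{a+a'}.
$$
The last step averages the two terms with weights $a'/(a+a')$ and $a/(a+a')$. Integrating over $z$ gives (4) for $W^{\rm L}$. ∎

### A.4 Proof of Theorem 3

**Step 1: boxes and concentration.** Bisect each cube repeatedly, cycling through the coordinates, until we reach boxes of side $a\in(h/4,h/2]$. Put $\nu=na^d$. For a rectangle $R$ of this hierarchy, let $|R|$ be its number of boxes. For a vector $e$, let $e(R)$ be its sum over the points in $R$.

If $C_1$ is large, then $\nu$ exceeds a large multiple of $\log n$. By Chernoff's inequality, with probability at least $1-1/(2n)$, every box $B$ contains $n_B\in[\nu/(2\kappa),3\kappa\nu]$ points, counting the test point. We work on this event. Within a cube, points in equal or adjacent boxes are joined by edges of weight at least $4\kappa/\nu$. Every weighted degree is at most $3\cdot9^d\kappa\lambda$.

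Suppose $u_1,\dots,u_n\in[0,1]$ are independent given the covariates, with conditional means $\mu_i$. Let $u_N,\mu_N\in[0,1]$ be arbitrary. There are at most $2n$ rectangles. By Hoeffding's inequality, with probability at least $1-1/(2n)$, the vector $e=u-\mu$ satisfies
$$
|e(R)|\le C_0\sqrt{\nu|R|\log n}\qquad\text{for all }R,\tag{10}
$$
where $C_0$ depends only on $\kappa$.

Suppose also that $\rho=1$ and $\mu$ is constant, and let $\bar u$ be the average of $u$. Then $|\bar u-\mu_1|\le C_0\sqrt{\log n/n}$. Since $\nu|R|\le n$, the vector $u-\bar u\mathbf 1$ satisfies (10) with constant $(1+3\kappa)C_0$. We enlarge $C_0$ accordingly.

**Step 2: routing the noise.** We claim that every $e\in[-1,1]^N$ satisfying (10) can be written as
$$
e=s'+e',\qquad s'\in\mathcal P,\qquad e'_i=\frac{e(Q)}{|Q|\,n_B}\quad\text{for }i\text{ in box }B\text{ of cube }Q.\tag{11}
$$
The net outflow of any flow bounded by the edge weights lies in $\mathcal P$. It therefore suffices to construct such a flow with net outflow $e-e'$.

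We first construct a flow between boxes. Let $R$ have halves $R_1,R_2$, each $t$ boxes long in the direction of the split. Each half contains at least $t^d$ boxes. Send the signed amount
$$
\delta_R=\frac{e(R_1)}{|R_1|}-\frac{e(R)}{|R|}=\frac{e(R_1)-e(R_2)}{2|R_1|}
$$
from each box of $R_1$ along a straight line to its translate in $R_2$. Summing over rectangles, the net outflow of box $B$ telescopes to $e(B)-e(Q)/|Q|$.

By (10), $|\delta_R|\le C_0\sqrt{\nu\log n}\,t^{-d/2}$. For each $t$, a face between boxes is crossed by at most $t$ of these lines. The total flow across it is thus at most
$$
C_0\sqrt{\nu\log n}\sum_{t=1,2,4,\dots\le\rho/a}t^{1-d/2}.
$$
The sum is $O(\sqrt{\rho/h})$ for $d=1$, $O(\log n)$ for $d=2$, and $O(1)$ for $d\ge3$. Since $h\ge C_1h_n$, the flow is at most $\nu/\kappa$ when $C_1$ is large.

Spread the flow across each face evenly over the $n_Bn_{B'}$ edges joining its two boxes. Within box $B$, send $(e_i-e_j)/n_B$ from $i$ to $j$. Every edge now carries at most $4\kappa/\nu$, and the net outflow at $i$ is $e_i-e_i'$. This proves (11). Moreover,
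$$
\|e'\|_\infty\le\delta:=2\kappa C_0\sqrt{\log n/(n\rho^d)}.
$$

**Step 3: proof of (a).** Take $u=u^N(\xi)$. Almost surely no calibration score equals $v$, so only $u_N$ depends on $\xi$. Apply (11) to $e=u-\bar u\mathbf 1$, for which $e'=0$. Then $u-\bar u\mathbf 1\in\mathcal P$, and Lemma A.3 gives $T(u)=\bar u\mathbf 1$.

**Step 4: proof of (b).** Take $\mu_i=\tau(X_i,v)$ and write $u=\mu+s'+e'$ by (11). Let $\theta=T(u)$, $s=u-\theta$ and $S=\{i:\theta_i\ge\theta_N\}$. For $D\subseteq S$, Lemma A.3 gives
$$
s(D)\ge\mathrm{cut}(S)-\mathrm{cut}(S\setminus D),\qquad s'(D)\le\mathrm{cut}(D).
$$
Therefore
$$
\theta_N|D|\le\theta(D)\le\mu(D)+\delta|D|+2\sum_{i\in D,\ j\in S\setminus D}W_{ij}.\tag{12}
$$
If $D$ is the part of $S$ in the cube containing $x$, the last sum vanishes. This yields $\theta_N\le\tau(x,v)+\omega(\rho)+\delta$.

Next fix $r$. We may assume $r\ge h(1+\log N)$, since otherwise the bound is trivial for large $C$. Put $t_*=\lfloor r/h\rfloor$ and $D_t=\{i\in S:\|X_i-x\|_\infty\le th\}$. As $|D_0|\ge1$ and $|D_{t_*}|\le N$, some $t<t_*$ satisfies $|D_{t+1}|\le N^{1/t_*}|D_t|$.

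Every edge from $D_t$ to $S\setminus D_t$ ends in $D_{t+1}\setminus D_t$, and degrees are bounded. For $D=D_t$, the last term in (12) is thus at most a constant times $(N^{1/t_*}-1)|D_t|$. Since $t_*\ge\log N$, this is at most $C|D_t|h\log n/r$. Hence
$$
\theta_N\le\tau(x,v)+\omega(r)+\delta+Ch\log n/r.
$$
The lower bounds follow in the same way, because $T(\mathbf 1-u)=\mathbf 1-T(u)$.

**Step 5: proof of (c).** Let all $N$ points be drawn from $P$, and put $\psi_i=\mathbb I\{\tau(X_i,V_i)\le\alpha\}$. These are independent Bernoulli$(\alpha)$ variables, independent of the covariates. Let $\hat\alpha$ be their average. By Steps 1 and 2, $\psi-\hat\alpha\mathbf 1\in\mathcal P$ with probability at least $1-1/n$. On this event, the deterministic inequality (9) applies at level $\hat\alpha$.

Each $\phi_i$ is nondecreasing in the level, so Lemma A.2(i) gives
$$
\sum_i|\phi_i(\hat\alpha)-\phi_i(\alpha)|=N|\hat\alpha-\alpha|.
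$$
The oracle's power therefore exceeds that of $p_{\rm TV}$ by at most $2\Delta(\ell)+\|\ell\|_\infty(\mathbb E|\hat\alpha-\alpha|+1/n)$. Since $\mathbb E|\hat\alpha-\alpha|\le1/(2\sqrt N)$, part (c) follows. ∎

### A.5 Proof of Theorem 4

**(a)** Suppose the rule is exact, and consider an ordering that lists $A$ first. Write $A_i$ for the predecessors of $i$. Then
$$
\sum_{i\in A}\phi_\alpha(i,A_i)=\alpha N-\sum_{i\notin A}\phi_\alpha(i,A_i).
$$
The left side does not depend on the order within $A^c$, and the right side does not depend on the order within $A$. Their common value defines $G_\alpha(A)$, whose increments are the $\phi_\alpha(i,A)$. Conversely, increments of such a function telescope to $\alpha N$.

Monotonicity of the rule says precisely that the increments decrease, which is submodularity. Finally,
$$
\sum_{i\in S}\phi_\alpha(i,A_i)\le\sum_{i\in S}\phi_\alpha(i,A_i\cap S)=G_\alpha(S),
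$$
with equality when $S$ comes first.

**(b)** Reversing the ordering replaces each $p_i$ by $1-p_i$ in law. Validity for both orderings forces the laws of the $p_i$ to sum to $N$ times Lebesgue measure on $[0,1]$.

Exchange two consecutive points $i,j$ preceded by a set $A$. Equality of the summed first moments gives $M_{ij}=M_{ji}$. Equality of the summed second moments then gives
$$
M_{ij}\Big(M_{ii}+2\sum_{k\in A}M_{ik}\Big)=M_{ij}\Big(M_{jj}+2\sum_{k\in A}M_{jk}\Big).
$$
Suppose $M_{ij}>0$. Taking $A=\emptyset$ and $A=\{k\}$ shows that $M_{ii}=M_{jj}$ and $M_{ik}=M_{jk}$ for $k\ne i,j$. Thus $M$ is block diagonal, and each block $B$ has positive entries and a constant diagonal $c_B\ge1/|B|$.

Only the highest-scored point of each block contributes to the density just above zero. Hence $\sum_B1/c_B=N$. This forces $c_B=1/|B|$, and then all entries of the block equal $1/|B|$.

**(c)** Statement 1 implies 2 and 3 by Lemmas A.2 and A.3, applied to $\lambda J$.

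For the converses, both sides of (6) are invariant under adding constants, and sublinearity gives "$\le$". It remains to prove $\int J(\mathbf 1_{\{g>t\}})\,dt\le J(g)$ for $g\ge0$. Use $g$ itself as the score vector, with $v_k$ and $A_k$ as in Lemma A.2.

Assume 3. Take $\alpha=1/2$ and $\lambda$ so small that $\frac12\mathbf 1+\lambda\mathcal P\subseteq[0,1]^N$. The maximum of $\psi(A_k)$ over valid vectors is then $|A_k|/2+\lambda J(\mathbf 1_{A_k})$. A single $\psi$ attains all these maxima, so
$$
\lambda\int J(\mathbf 1_{\{g>t\}})\,dt=\langle g,\psi-\tfrac12\mathbf 1\rangle\le\lambda J(g).
$$

Assume 2. The Moreau envelope $J_\lambda(u)=\min_\theta\{\|u-\theta\|_2^2/(2\lambda)+J(\theta)\}$ is continuously differentiable and tends to $J$ as $\lambda\to0$. Its gradient lies in the bounded set $\mathcal P$, and the $p$-value of point $i$ is $\xi-\lambda\,\partial_iJ_\lambda(u^i(\xi))$. This value leaves $[0,1]$ with probability $O(\lambda)$, and by at most $O(\lambda)$. Consequently
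$$
\int_0^1\{\phi_i(\alpha)-\alpha\}\,d\alpha=\lambda\int_0^1\partial_iJ_\lambda(u^i(\xi))\,d\xi+O(\lambda^2).
$$
Multiply by $g_i$, sum over $i$, and use validity to obtain
$$
\sum_kv_k\{J_\lambda(\mathbf 1_{A_k})-J_\lambda(\mathbf 1_{A_{k-1}})\}\le J(g)+O(\lambda).
$$
By summation by parts, the left side tends to $\int J(\mathbf 1_{\{g>t\}})\,dt$ as $\lambda\to0$. ∎

### A.6 Proof of Theorem 5

Since $T$ preserves order, $\bar p(v)$ is nonincreasing in $v$. Retaining a null label therefore implies $\bar p(\bar V_N)\le\alpha$. Only the order of the scores matters, so the value $-\infty$ causes no difficulty. Apply Theorem 1 to the scores $\bar V_i$, first with $g=1$ and then with $g=\mathbb I_{\mathcal B}/P_X(\mathcal B)$. ∎

### A.7 Proof of Theorem 6

The function $G(S)=|S^h|$ counts a union of sets, so it is nondecreasing and submodular. With $F=0$ it meets the conditions of Section A.1, and $p_{\rm rel}=T_N(u^N(\xi))\le\bar p_{\rm rel}$. Uniformity follows as in Theorem 1.

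Write $g^h(x)=\sup_{\|x'-x\|\le h}g(x')$. Integrating Lemma A.2(i) over the upper level sets of $g$ gives, at every level $t$,
$$
\sum_ig(X_i)\phi_i(t)\le t\sum_ig^h(X_i).\tag{13}
$$
Taking expectations proves (a).

The UMP claim in (b) is Lemma A.2(iii). For the LCP, the argument in Section A.3 gives
$$
\sum_{i\in S}H_i\psi_i(z)\le\alpha\,\mathbb I\Big\{\sum_{i\in S}H_i>0\Big\}\sum_jH_j.
$$
If the kernel is supported within distance $h/2$, the right side is at most $\alpha\sum_{j\in S^h}H_j$. Integrating over $z$ yields (7).

For (c), every rejected $j$ satisfies $\bar p_j\le\alpha R_j/m$, and the number of rejections is then at least $R_j$. The false discovery proportion is therefore at most the sum over inliers of $\mathbb I\{\bar p_j\le\alpha R_j/m\}/R_j$.

Fix an inlier $j$. Change its law to $P$, which introduces the factor $g$ evaluated at its covariate. Condition on the other test points and on the unordered union of point $j$ and the calibration data. Then $R_j$ is fixed, and point $j$ is uniform in this union. By (13) with $t=\alpha R_j/m$, its conditional contribution is at most
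$$
\frac{\alpha}{mN}\sum_{i\le N}g^h(X_i).
$$
This has expectation $\alpha\gamma(g)/m$. Summing over the inliers completes the proof. ∎
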